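\documentclass[aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Activating multipartite bound information can take\\ factorially many distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Distributions with bound information give no secret key separately, but may give one jointly. Suppose that the key is meant for two of $N$ honest parties and that the others help by public discussion. When the absence of key is certified in the usual way, by splitting the parties into two groups, a minimal activating list has at most $2^{N-2}$ distributions. For every $N\geq5$ we construct one with $(N-2)!$. We attach a distribution with bound information to each nonempty set of orderings of the helpers, and prove that a product of these distributions gives a key exactly when the sets have no ordering in common. Every activation pattern with at most $(N-2)!$ maximal useless sublists therefore occurs. All these distributions are distillable across the same splittings. We also give a smallest instance of the mechanism, with two distributions and four parties holding one bit each.
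\end{abstract}

\maketitle

\bigskip

In secret-key agreement from correlated data \cite{Maurer,AC}, some honest parties and an eavesdropper, Eve, each observe one component of a random source. The honest parties try to reach a key by local operations and public communication (LOPC). Gisin and Wolf asked whether a source can be impossible to prepare by LOPC and still be of no use for this task, and called such correlations bound information \cite{GW}. Ac\'{\i}n, Cirac and Masanes gave the first examples, for three honest parties \cite{ACM}. An example with two was found only recently \cite{PGR}. The tripartite examples share a further property with bound entangled states \cite{DC,SST}: they can be {\sl activated}. In Ref.~\cite{ACM}, three distributions that are useless one by one give a key when they are combined.

\bigskip

How complicated can activation be? Given a list of distributions, call a sublist {\sl useless} if its product gives no key. Call the list {\sl minimal} if it gives a key but all its proper sublists are useless. The published examples that we know of, classical \cite{ACM,MA,PB} or quantum \cite{DC,SST,stab}, work for a common reason. For every useless sublist there is a splitting of the parties into two groups across which none of its members has secret correlations, or entanglement. Activation occurs when no splitting serves for all the members. For the families of Refs.~\cite{DC,MA}, the splittings decide distillability completely.

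This mechanism has a limited capacity. Let there be $N$ honest parties and let the key be meant for Alice and Bob, so that $2^{N-2}$ splittings separate its holders. Two different maximal useless sublists cannot be certified by the same splitting, because it would then certify their union. There are therefore at most $2^{N-2}$ of them, and a minimal list has at most $2^{N-2}$ members \cite{notecount}.

\bigskip

In this work we show that activation is not subject to this limit. We construct minimal lists with $(N-2)!$ members, which exceeds the limit for every $N\geq6$. In our examples a key is prevented by an {\sl ordering} of the parties who assist Alice and Bob. Their variables can be handed to Eve one after another, at no cost, provided that this is done in a suitable order. Each distribution admits a prescribed set of orders, and a key appears precisely when no order suits all of them. We first fix the model and the tools, then go through an example with four parties, and finally give the general construction.

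\bigskip

The honest parties are Alice, Bob and $m=N-2$ {\sl helpers}. They and Eve receive $n$ independent realizations of a distribution on finite alphabets. A realization of a product consists of one independent realization of each factor. The {\sl view} of an honest party is formed by its $n$ variables and its private randomness. For any finite number of rounds, the parties broadcast messages that depend on the view of the sender and on the earlier messages. Eve holds $E^n$ and reads the whole transcript $F$. At the end, Alice and Bob compute $K_A$ and $K_B$, with values in a set ${\cal K}$. A rate is achievable if both $\frac1n\log|{\cal K}|$ and $\frac1nH(K_A|E^nF)$ tend to it while $\Pr[K_A\neq K_B]$ tends to zero. The key rate $S$ is the supremum of the achievable rates. It is defined in the same way for any other pair, and for the two groups of a splitting, each acting as a single party.

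Following Ref.~\cite{ACM}, a distribution has bound information if (i) the key rate of every pair of honest parties vanishes, even with the help of the others, and (ii) it cannot be prepared by LOPC. A positive key rate across some splitting implies (ii) \cite{RW,ACM}.

Our positive rates all come from a standard result \cite{Maurer,AC}, which also holds under strong secrecy \cite{MW00}. Suppose that a public test, applied to each realization, is passed with probability $p$. Suppose that Alice and Bob then hold uniform signs $K,K'\in\{\pm1\}$ whose product has mean $\av{KK'}=\eta$, and that $K$ is independent of everything Eve has seen. Then
\be
\label{rate}
  S\geq p\left[1-h\!\left(\frac{1-\eta}{2}\right)\right],
\ee
where $h$ is the binary entropy. This is positive if $p>0$ and $\eta\neq0$.

\bigskip

Our vanishing rates rest on the equally standard fact that public discussion preserves conditional independence. Divide the honest parties into two groups whose variables are independent given some further component $V$ of the source. Then the views of the two groups are independent given $V^n$ and $F$. Indeed, each event $F=f$ is the intersection of an event about the views of the first group with an event about those of the second.

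We draw two consequences. First, if the variable of Alice is independent of the other honest variables given $J$, then
\be
\label{final}
  H(K_A|J^nF)=H(K_A|J^nFK_B)\leq H(K_A|K_B).
\ee
By Fano's inequality, no key of positive rate can be hidden from a holder of $J$. The second consequence concerns a splitting that leaves Alice and Bob together.

\medskip

{\sl Removal lemma.} Let $X$ be the variable of a helper, and suppose that $X$ is independent of the other honest variables given $V$. Let $V'$ be obtained from $(V,X)$ by a stochastic map. Then, in every protocol,
\be
\label{removal}
  H(K_A|V^nF)\leq H(K_A|V'^{\,n}F).
\ee

\medskip

To see this, note that $K_A$ is a function of $F$ and the view of Alice, and so is independent of $X^n$ given $V^n$ and $F$. The left-hand side thus equals $H(K_A|V^nX^nF)$, and (\ref{removal}) follows by data processing. Bounding the key rate by replacing Eve with another variable is a familiar idea \cite{MW,GA}. What matters here is that the replacement may use the variable of the helper, which Eve does not have, and that the step can be repeated with another helper.

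\bigskip

We now describe the example with four parties. All the variables are signs $\pm1$. Those of Alice and Bob have the distribution $(1+t^2ab)/4$, where $0<t<1$. A hidden sign $L$ equals their common value when they agree, and is uniform when they do not:
\be
\label{core}
  P(a,b,l)=\frac18\left[1+t^2ab+\frac{1+t^2}{2}\,l\,(a+b)\right].
\ee
Let $J$ be $L$ multiplied by an independent sign of mean
\be
  \kappa_t=\frac{2t}{1+t^2}\ .
\ee
The probability of $(A,B,J)=(a,b,y)$ is then $(1+tay)(1+tby)/8$, so $A$ and $B$ are independent given $J$. This part of the construction is taken from Ref.~\cite{PGR}.

The helpers, Clare and Dave, hold uniform signs $C$ and $D$, independent of each other and of $(A,B,L)$. Eve receives two signs, $E=(R,M)$. The first is a noisy copy of $C$, taking the value $r$ with probability $\beta(r,C)$. The second is $L$ multiplied by a random sign of mean $\alpha(R,D)$. Here
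\be
  \beta(r,c)=\frac{2+rc}{4}\ ,\qquad \alpha(r,d)=\frac{1+2rd}{3}\ .
\ee
So $M=L$ when $R$ agrees with $D$, and otherwise $M=-L$ with probability $2/3$. The conditional probabilities of the pair $(R,ML)$ are:
\begin{center}
\begin{tabular}{|cc|cccc|} \hline
 $\ C\ $ & $\ D\ $ & $\ (+,+)$ & $(+,-)$ & $(-,+)$ & $(-,-)\ $ \\ \hline
 $+$ & $+$ & $3/4$  & $0$   & $1/12$ & $1/6$ \\
 $+$ & $-$ & $1/4$  & $1/2$ & $1/4$  & $0$   \\
 $-$ & $+$ & $1/4$  & $0$   & $1/4$  & $1/2$ \\
 $-$ & $-$ & $1/12$ & $1/6$ & $3/4$  & $0$   \\ \hline
\end{tabular}
\vspace{6pt}
\end{center}
We take $t=1/12$ and call the resulting distribution $Q$. Exchanging Clare and Dave gives a second distribution, $Q'$. Everything below follows from two identities, valid for all signs $c,d,r,r',s$:
\begin{align}
  \sum_{r}\frac{\beta(r,c)\,\alpha(r,d)}{2+rc}&=\frac16\ , \label{flat}\\
  \sum_{x}\beta(r,x)\,\alpha(r',sx)&=\frac{1+srr'}{3}\ . \label{orth}
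\end{align}

First, $Q$ gives no key. The probability of $E=(r,\mu)$, given the other variables, is
\be
  \tfrac12\,\beta(r,c)\left[1+\mu\, l\,\alpha(r,d)\right].
\ee
It depends on $c$ only through the factor $\beta(r,c)$, so $C$ is independent of $(A,B,D)$ given $E$. By the lemma, we may replace $E$ with anything obtained from $(E,C)$. Multiply $M$ by a fresh random sign of mean $1/(2+RC)$, and discard $R$ and $C$. By (\ref{flat}), the result is $L$ multiplied by a sign of mean $1/6$ that is independent of $(A,B,L,C,D)$. Since $1/6>24/145=\kappa_t$, some more noise turns it into $J$. Equations (\ref{removal}) and (\ref{final}) give
\be
\label{nokey}
  H(K_A|E^nF)\leq H(K_A|K_B)
\ee
for every protocol, and hence $S=0$. A pair that includes a helper has no key either. The variable of that helper is independent of all the other honest variables, so (\ref{final}) applies with the helper in place of Alice and a constant $J$.

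Second, $Q$ contains secret correlations. Consider a test that is passed when $(C,D)$ lies in a set $T$. Because $\av{A}=0$, the mean of $A$ restricted to the event that the test is passed and $E=(r,\mu)$ is proportional to
\be
\label{signal}
  \sum_{(c,d)\in T}\beta(r,c)\,\alpha(r,d)\ .
\ee
If this sum vanishes for both values of $r$, then $A$ is independent of $E$ given success. When Clare and Dave are in the same group they can test whether $D=-C$, and the sum vanishes by (\ref{orth}). Equation (\ref{rate}) then gives a key. The two remaining splittings that separate Alice from Bob give a key too \cite{notesplit}. Thus $Q$ and $Q'$ have bound information, and each is distillable across exactly those splittings that separate Alice from Bob.

\bigskip

Nevertheless, $Q$ and $Q'$ activate each other. Take one realization of each, using primes for the variables of $Q'$. Clare announces $CC'$, Dave announces $DD'$, and the realizations are kept if the announcements differ, say $CC'=s$ and $DD'=-s$. Alice takes $K=AA'$ and Bob takes $K'=BB'$. For $K$, the sum (\ref{signal}) becomes
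\begin{multline}
\label{cancel}
  \sum_c\beta(r,c)\,\alpha(r',sc)\ \sum_d\alpha(r,d)\,\beta(r',-sd)\\
  =\frac{1+srr'}{3}\cdot\frac{1-srr'}{3}=0\ .
\end{multline}
Whatever Eve has observed, one of the two helpers cancels her signal. So $K$ is independent of her data, and (\ref{rate}) applies with $p=1/2$ and $\eta=t^4$. The cancellation is an orthogonality between two subspaces, as in the superactivation of zero-error capacities \cite{zero}. Note that $Q$ allows Clare to be removed first, while $Q'$ allows Dave to be removed first.

\bigskip

To go further, we call the pair $(C,D)$ in $Q$ a {\sl link} from Clare to Dave, with {\sl tail} $C$ and {\sl head} $D$. Let ${\cal L}$ be any set of links among $m$ helpers. Each link $\ell$ has its own tail $c_\ell$ and head $d_\ell$, held by two different helpers. These signs are uniform, independent of one another and independent of $(A,B,L)$. For $0\leq\kappa\leq1$, let Eve receive one sign $r_\ell$ per link and a final sign $\mu$, through the channel
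\be
\label{channel}
  W_{{\cal L},\kappa}=\frac12\prod_{\ell\in{\cal L}}\beta(r_\ell,c_\ell)
  \left[1+\kappa\,\mu\, l\prod_{\ell\in{\cal L}}\alpha(r_\ell,d_\ell)\right].
\ee
We also allow this output to be delivered only with a probability $q$, independently of everything else, and to be replaced by a blank otherwise. The helpers may hold further independent signs that belong to no link.

Suppose that some helper holds no head of ${\cal L}$. His signs then enter (\ref{channel}) only through factors $\beta$, so they are independent of the other honest variables given the output, blank or not. The removal lemma applies. Multiply $\mu$ by a fresh sign of mean $\prod_\ell(2+r_\ell c_\ell)^{-1}$, where $\ell$ runs over the $\nu$ links whose tails he holds, and discard these $r_\ell$. A blank is left as it is. By (\ref{flat}) and $\sum_r\beta(r,c)=1$, the new channel is again of the form (\ref{channel}), with these $\nu$ links deleted and $\kappa$ replaced by $6^{-\nu}\kappa$.

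Now suppose that $\kappa=1$ and that, in some ordering of the helpers, every link goes from an earlier helper to a later one. Remove the helpers in this order. Each holds no head when his turn comes, since the links pointing to him have been deleted. In the end no link is left. After replacing a blank with a uniform sign, we have $L$ multiplied by an independent sign of mean $q\,6^{-|{\cal L}|}$. This can be turned into $J$ provided that
\be
\label{weak}
  q\,6^{-|{\cal L}|}\geq\kappa_t\ .
\ee
The same steps can be carried out simultaneously on independent factors, because conditional independence in each factor implies it for their product. We conclude that {\sl a product of such distributions obeys (\ref{nokey}) if each factor satisfies (\ref{weak}) and a single ordering suits all their links.}

The calculation leading to (\ref{signal}) also extends. Take $k$ factors with $\kappa=1$ and no blanks, and let $K=A_1\cdots A_k$. In each factor, $\av{A}=0$ eliminates the first term in the bracket of (\ref{channel}). Hence, for a test passed on a set $T$ of values of the helpers' signs, the mean of $K$ restricted to success and to a given value of Eve's data is proportional to
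\be
\label{signalmany}
  \sum_{T}\ \prod_{\ell}\beta(r_\ell,c_\ell)\,\alpha(r_\ell,d_\ell)\ ,
\ee
where $\ell$ runs over the links of all the factors.

As an illustration, place a copy of $Q$ on each arc of a directed graph, without loops, whose vertices are the helpers. Alice and Bob get a key if and only if the graph has a directed cycle. If there is none, a topological ordering suits all the links. If there is one, keep only the copies on a simple cycle. Its $i$th helper tests whether the product of his two signs is $s_i$, where the $s_i$ are fixed signs with product $-1$. By (\ref{orth}), the sum (\ref{signalmany}) is $\prod_i(1+s_ir_{i-1}r_i)/3$, with cyclic indices. It vanishes, since $r_{i-1}r_i=s_i$ cannot hold for all $i$.

\bigskip

We can now prove our main result.

\medskip

{\sl Theorem.} Let $m\geq3$. For every nonempty set $\Sigma$ of orderings of the $m$ helpers there is a distribution $P_\Sigma$, such that the following holds.
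\begin{enumerate}
\item The product $P_{\Sigma_1}\times\cdots\times P_{\Sigma_k}$ gives Alice and Bob a positive key rate if and only if $\Sigma_1\cap\cdots\cap\Sigma_k=\emptyset$. It never gives a key to any other pair.
\item The honest variables have the same distribution for all $\Sigma$. The key rate of $P_\Sigma$ is zero across each splitting that leaves Alice and Bob together, and at least $I(A:B)/2>0$ across every other splitting.
\end{enumerate}
In particular, every $P_\Sigma$ has bound information.

\medskip

The distribution is defined as follows. Alice and Bob hold the signs of (\ref{core}), with
\be
  t=\frac{1}{2\,m!\;6^{\,m(m-1)}}\ .
\ee
Every two helpers are joined by two links, called left and right, so there are $m(m-1)$ links in all. Their directions are not fixed in advance. An ordering $\sigma$ is drawn uniformly from $\Sigma$, independently of everything else, and each link is directed from the helper who is earlier in $\sigma$ to the one who is later. Eve receives $\sigma$ and the output of the channel (\ref{channel}) for these directions, with $\kappa=1$. The honest parties do not see $\sigma$, and their variables do not depend on $\Sigma$.

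Suppose first that some $\sigma$ lies in all the $\Sigma_u$. In each factor, replace the data of Eve with a blank whenever her ordering differs from $\sigma$. This can only increase $H(K_A|E^nF)$. The $u$th factor is now of the form considered above, with $q=1/|\Sigma_u|\geq1/m!$, and $\sigma$ suits all the links. Condition (\ref{weak}) holds because $\kappa_t<2t$. So (\ref{nokey}) holds and $S=0$. Pairs that include a helper never have a key, for the same reason as in $Q$.

Suppose next that the intersection is empty, so that $k\geq2$. The parties take one realization of each factor and proceed as follows.
\begin{enumerate}
\item For every $u<k$ and every two helpers $i<j$, consider their right link in factor $u$ and their left link in factor $u+1$. Helper $i$ checks that his signs on these two links are equal. Helper $j$ checks that his are opposite.
\item Each helper announces only whether all his checks were passed. The realizations are kept if every helper says so.
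\item Alice takes $K=A_1\cdots A_k$ and Bob takes $K'=B_1\cdots B_k$.
\end{enumerate}
The checks involve disjoint pairs of signs, so the test is passed with probability $p=2^{-(k-1)m(m-1)}$. It is independent of the signs of Alice and Bob, so $\av{KK'}=t^{2k}$ given success.

Fix any value of the data of Eve, including her orderings $\sigma_u\in\Sigma_u$. These cannot all be equal. Hence $\sigma_u\neq\sigma_{u+1}$ for some $u$, and some two helpers $i<j$ come in opposite orders in $\sigma_u$ and $\sigma_{u+1}$. The two links that they compare between these factors then have opposite directions. The four signs on these links enter no other check, so their contribution factors out of (\ref{signalmany}). Let $r$ belong to the link whose tail is held by $i$, and $r'$ to the other. The contribution is the expression (\ref{cancel}) with $s=1$, which is zero. Thus $K$ is independent of the data of Eve given success, and (\ref{rate}) gives $S>0$. This proves the first statement.

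For the second, if a splitting leaves Alice and Bob together, then one group consists of helpers alone. The variables of the two groups are independent, and (\ref{final}) with a constant $J$ excludes a key. In any other splitting, two helpers are in the same group, because $m\geq3$. They test whether their signs on their left link are opposite. Whatever the direction of this link, it contributes to (\ref{signalmany}) the factor $\sum_x\beta(r,x)\alpha(r,-x)=0$. Equation (\ref{rate}), with $p=1/2$ and $\eta=t^2$, gives the rate $I(A:B)/2$. This completes the proof.

\bigskip

The theorem lets us prescribe the activation properties of a list. For each ordering $\pi$, let $\Sigma_\pi$ consist of all the orderings except $\pi$. These $m!$ sets have no common element, but once $\Sigma_\pi$ is left out, the others all contain $\pi$. The corresponding distributions form a minimal list with
\be
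  m!=(N-2)!
\ee
members. Unlimited copies of all but one of them are useless, and the missing one produces a key.

More generally, let $\Delta$ be any family of subsets of $\{1,\ldots,k\}$ that is closed under taking subsets and contains all the singletons. Suppose that it has at most $m!$ maximal sets. Label these with distinct orderings, and let $\Sigma_u$ collect the labels of the maximal sets that contain $u$. The sets $\Sigma_u$ with $u\in U$ have a common element exactly when $U\in\Delta$. So the useless sublists of $P_{\Sigma_1},\ldots,P_{\Sigma_k}$ are precisely the members of $\Delta$. Since there are at most $2^k$ maximal sets, $O(k/\log k)$ parties suffice for every pattern on $k$ distributions. By contrast, certificates based on splittings need $k-O(\log k)$ parties when $\Delta$ consists of all sets of size at most $k/2$.

\bigskip

In summary, the activation of multipartite bound information can require factorially many distributions, and it can occur among distributions that are distillable across exactly the same splittings. Sets of orderings play, in our family, the role that sets of splittings play in the families of Refs.~\cite{DC,MA}. The helpers responsible for the effect are not correlated with any other honest party.

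\bigskip

Our results have three limitations. The activated rates are positive but very small. The key is for two designated parties, and we do not obtain a key shared by all of them. Finally, the number of parties grows with the size of the minimal list, although only as $\log k/\log\log k$. We know no upper bound on this size for general distributions, and do not know whether it is finite for fixed $N$. For $N=2$, the existence of a minimal list with two members is the superactivation of bipartite bound information \cite{ACM,PA,PGR}, which we do not settle.

\bigskip

The first examples of bound information were translations of known quantum states. The present ones were not obtained in this way, and their analysis copies the variable of a helper and acts on it together with the data of Eve. It would be interesting to know whether orderings can also obstruct the distillation of entanglement with helpers.

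\begin{thebibliography}{99}
\bibitem{Maurer}
U. M. Maurer, IEEE Trans. Inf. Theory {\bf 39}, 733 (1993).
\bibitem{AC}
R. Ahlswede and I. Csisz\'ar, IEEE Trans. Inf. Theory {\bf 39}, 1121 (1993).
\bibitem{GW}
N. Gisin and S. Wolf, in {\sl CRYPTO 2000}, Lecture Notes in Computer Science {\bf 1880}, p. 482.
\bibitem{ACM}
A. Ac\'{\i}n, J. I. Cirac and Ll. Masanes, Phys. Rev. Lett. {\bf 92}, 107903 (2004); quant-ph/0311064.
\bibitem{PGR}
J. Pauwels, N. Gisin and R. Renner, {\sl Bipartite bound information exists}, arXiv:2607.25838.
\bibitem{DC}
W. D\"ur and J. I. Cirac, quant-ph/0002028 and quant-ph/0011025.
\bibitem{SST}
P. W. Shor, J. A. Smolin and A. V. Thapliyal, Phys. Rev. Lett. {\bf 90}, 107901 (2003).
\bibitem{MA}
Ll. Masanes and A. Ac\'{\i}n, IEEE Trans. Inf. Theory {\bf 52}, 4686 (2006).
\bibitem{PB}
G. Prettico and J. Bae, arXiv:1011.2120.
\bibitem{stab}
{\sl A zero-sum characterization of conference key distillation from stabilizer codes}, arXiv:2612.51143.
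\bibitem{notecount}
The count applies to any fixed bipartite criterion for zero key that is preserved under products. Examples are the vanishing of the intrinsic information \cite{MW} and the less-noisy condition \cite{GGK} used in Ref.~\cite{PGR}. If all the splittings are counted, as is appropriate for a key shared by everyone, the limit is $2^{N-1}-1$. This is smaller than $(N-2)!$ for $N\geq7$.
\bibitem{RW}
R. Renner and S. Wolf, in {\sl EUROCRYPT 2003}, Lecture Notes in Computer Science {\bf 2656}, p. 562.
\bibitem{MW00}
U. Maurer and S. Wolf, in {\sl EUROCRYPT 2000}, Lecture Notes in Computer Science {\bf 1807}, p. 351.
\bibitem{MW}
U. Maurer and S. Wolf, IEEE Trans. Inf. Theory {\bf 45}, 499 (1999).
\bibitem{GA}
A. A. Gohari and V. Anantharam, IEEE Trans. Inf. Theory {\bf 56}, 3973 (2010).
\bibitem{notesplit}
Since $A$ and $B$ enter symmetrically, we may group Alice with Clare and Bob with Dave. Dave accepts with probability $\beta(-1,D)$. Alice takes $K=A\zeta$, where $\zeta$ is a fresh random sign of mean $\alpha(1,C)$. The sum (\ref{signal}) is replaced by the product of $\sum_c\beta(r,c)\alpha(1,c)=(1+r)/3$ and $\sum_d\beta(-1,d)\alpha(r,d)=(1-r)/3$, which is zero. Equation (\ref{rate}) applies with $p=1/2$ and $\eta=\av{KB}=t^2/3$.
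\bibitem{zero}
R. Duan, arXiv:0906.2527; T. S. Cubitt, J. Chen and A. W. Harrow, IEEE Trans. Inf. Theory {\bf 57}, 8114 (2011).
\bibitem{PA}
G. Prettico and A. Ac\'{\i}n, Quantum Inf. Comput. {\bf 13}, 245 (2013).
\bibitem{GGK}
A. Gohari, O. G\"unl\"u and G. Kramer, IEEE Trans. Inf. Theory {\bf 66}, 6303 (2020).
\end{thebibliography}
\end{document}
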